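# Tight Depth Bounds for the Sinkhorn Algorithm for Sequentially Composed Optimal Transports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe and Isobe proposed a Sinkhorn algorithm for a sequential composition of $M$ optimal transports and bounded its complexity for $M=2$. We determine its worst-case complexity for every $M$. We consider costs in $[0,1]$, additive error $\delta\le 1/600$, layers of at most $m$ points with $m\ge\delta^{-7}$, and constant initial vectors.

We construct an instance that requires $\Omega(M^3\delta^{-2}\log m)$ updates, whatever their order and however the regularization parameter changes between them. This holds for every rounding that keeps $15/16$ of the mass. The even–odd order attains the bound. The original order, with the best fixed parameter, takes $\Theta(M^2(\delta^{-2}\log m+\log M))$ iterations of $M+1$ updates. Thus the layerwise updates lose a factor of order $M$ against the Sinkhorn algorithm on the product kernel, and neither reordering nor annealing recovers it.

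## 1. Introduction

The Sinkhorn algorithm (Sinkhorn and Knopp, 1967; Cuturi, 2013) approximates optimal transport (OT) by matrix–vector products. For $m$ points, costs in $[0,1]$ and additive error $\delta$, Altschuler et al. (2017) proved that $O(\delta^{-3}\log m)$ iterations suffice. Dvurechensky et al. (2018) lowered this to $O(\delta^{-2}\log m)$.

Watanabe and Isobe (2024b) extended the algorithm to *sequentially composed OT (SeqOT)*, a model of hierarchical planning:

$$
\min_{Q^i\ge0}\ \sum_{i=1}^M\langle C^i,Q^i\rangle\quad\text{s.t.}\quad Q^1\mathbf 1=a,\quad (Q^i)^\top\mathbf 1=Q^{i+1}\mathbf 1\ \ (i<M),\quad (Q^M)^\top\mathbf 1=b.\tag{SeqOT}
$$

Their algorithm stores a vector on each of the $M+1$ layers and recomputes it from its neighbors. They prove exponential convergence in the Hilbert metric for all $M$, and an iteration bound $O(\delta^{-3}\log m)$ for $M=2$. They leave open the complexity for $M>2$ and the effect of changing the order of the updates (their Remark 5). We answer both questions by finding the exact dependence on the *depth* $M$.

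**Contributions.** In the three results below, costs lie in $[0,1]$ and initial vectors are constant. The lower bounds assume $\delta\le1/600$, $m\ge\delta^{-7}$, and a rounding that keeps $15/16$ of the mass (Def. 5).

1. Our main result is a lower bound for every schedule of the updates.

   **Achievement 1 (Informal version of Thm. 6).** *There is an instance on which $\Omega(M^3\delta^{-2}\log m)$ updates are necessary, even if the layer and the regularization parameter of each update are chosen with full knowledge of the instance.*

   Until then, the iterates stay at constant $\ell^1$ distance from every $\delta$-optimal plan, so the bound does not depend on a stopping criterion. In contrast, the Sinkhorn algorithm on the product of the $M$ Gibbs kernels needs only $O(M^2\delta^{-2}\log m)$ matrix–vector products (Fan et al., 2022).

2. We show that the lower bound is attained.

   **Achievement 2 (Simplified version of Thm. 15).** *Updating the even and odd layers alternately gives a $\delta$-optimal plan after $O(M^3\delta^{-2}\log m)$ updates.*

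3. We determine the complexity of the original order.

   **Achievement 3 (Informal version of Thm. 17).** *With the best fixed regularization parameter, the algorithm of Watanabe and Isobe takes $\Theta(M^2(\delta^{-2}\log m+\log M))$ iterations in the worst case.*

   This order updates adjacent layers simultaneously, so its iterates can oscillate. The oscillation causes the term $M^2\log M$. It also calls for a new stopping criterion, based on how much flow fits under the iterates.

**Organization of this paper.** We fix the problem and the algorithms in §2, prove the lower bound in §3, and match it in §4. Earlier work is discussed in §5, and §6 concludes. The appendices contain the full proofs.

**Notation.** We write $[M]=\{1,\dots,M\}$. Superscripts on vectors and matrices are indices. Inequalities, quotients, minima and scalar functions act entrywise. For a vector $g$, let $\operatorname{osc}g=\max g-\min g$. For distributions, let $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$, so that $\langle g,p-q\rangle\le \mathrm{TV}(p,q)\operatorname{osc}g$.

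## 2. Problem Formulation and the Sinkhorn Algorithm

**Definition 1 (Watanabe and Isobe, 2024a).** An *instance* consists of $M\ge2$ matrices $C^i\in[0,1]^{m_i\times m_{i+1}}$ with all $m_i\le m$, and positive distributions $a,b$. A *flow* is a tuple $F=(F^i)_{i\in[M]}$ of nonnegative matrices with $(F^i)^\top\mathbf 1=F^{i+1}\mathbf 1$ for $i<M$. Its *mass* is $\|F^1\|_1$, and $\operatorname{cost}(F)=\sum_i\langle C^i,F^i\rangle$. A *plan* is a flow with end marginals $a,b$. It is *$\delta$-optimal* if its cost is at most $\mathrm{OPT}+\delta$, where $\mathrm{OPT}$ is the value of (SeqOT).

For costs in $[0,\Gamma]$, replace $\delta$ by $\delta/\Gamma$ throughout. We call the layers $2,\dots,M$ *inner*.

**Definition 2 (Watanabe and Isobe, 2024b).** For $\epsilon>0$, let

$$
(T_i^+g)_k=\epsilon\log\sum_j e^{(g_j-C^i_{jk})/\epsilon},\qquad (T_i^-g)_j=-\epsilon\log\sum_k e^{(-g_k-C^i_{jk})/\epsilon}.
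$$

The *updates* of the vectors $f=(f^i)_{i\in[M+1]}$ are

$$
f^1\leftarrow\epsilon\log a+T_1^-f^2,\qquad f^i\leftarrow\tfrac12\big(T_{i-1}^+f^{i-1}+T_i^-f^{i+1}\big),\qquad f^{M+1}\leftarrow-\epsilon\log b+T_M^+f^M,
$$

where $i$ is inner.

We have reversed the sign of their last vector to make the formulas uniform.

**Definition 3.** A *run* starts from vectors that are constant on each layer. Each *step* chooses a layer $i$ and a parameter $\epsilon>0$, and evaluates the update of $f^i$ at current or earlier values of its neighbors. It then replaces $f^i$ by a convex combination of the result and of values that $f^i$ has already taken.

Runs include simultaneous, asynchronous, damped and annealed iterations. We single out two undamped runs with fixed $\epsilon$:

- An iteration of the *original order* updates all inner layers simultaneously, and then the two end layers.
- An iteration of the *even–odd order* updates all even layers, and then all odd layers.

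**Definition 4.** The *matrices induced by* $(f,\epsilon)$ and the *dual value* are

$$
P^i_{jk}=\frac{e^{(f^i_j-f^{i+1}_k-C^i_{jk})/\epsilon}}{Z_i},\qquad \Phi(f)=\langle f^1,a\rangle-\langle f^{M+1},b\rangle-\epsilon\sum_{i=1}^M\log Z_i,
$$

where $Z_i$ is chosen so that $\|P^i\|_1=1$.

Neither changes when a constant is added to some $f^i$. For a flow $F$ of mass one with end marginals $a',b'$, telescoping gives

$$
\operatorname{cost}(F)=\Phi(f)+\langle f^1,a'-a\rangle-\langle f^{M+1},b'-b\rangle+\epsilon\sum_i\langle F^i,-\log P^i\rangle.\tag{1}
$$

In particular, $\Phi(f)\le\mathrm{OPT}$.

The rounding of Altschuler et al. (2017) trims an iterate and then adds the missing mass. Our notion of success allows both operations to be chosen optimally.

**Definition 5.** The matrices $P$ are *$\delta$-roundable* if there are a flow $F\le P$ of mass at least $15/16$ and a $\delta$-optimal plan $Q\ge F$.

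This holds whenever $\sum_i\|P^i-Q^i\|_1\le1/8$ for some $\delta$-optimal plan $Q$. Indeed, decompose $Q$ into paths, and multiply the weight of each path by the product of $\min(1,P^i_{jk}/Q^i_{jk})$ along it. The resulting flow lies below $P$ and $Q$, and it loses mass at most $\sum_i\mathrm{TV}(P^i,Q^i)\le1/16$.

## 3. Lower Bound

**Theorem 6 (lower bound).** *There is an absolute constant $c_0>0$ such that, for all $M\ge2$, $0<\delta\le1/600$ and $m\ge\delta^{-7}$, some instance with uniform $a,b$ has the following property. If $f$ is reached by a run of at most $c_0M^3\delta^{-2}\log m$ steps, then for every $\epsilon>0$ the induced matrices are not $\delta$-roundable, and $\Phi(f)<\mathrm{OPT}-\delta$.*

### 3.1. The Instance

Fix integers $L\ge6$ and $R\ge100$, and put

$$
c=\frac1{2LM},\qquad d=2L^2(4L^2-1),\qquad N=dR^2.
$$

Take *terminals* $A_0,\dots,A_L$ and $B_0,\dots,B_L$, joined by the following $4L^2$ *lanes*.

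| Type | Joins | Number of lanes |
|---|---|---|
| $S_x$, $0\le x\le L$ | $A_x$ to $B_x$ | $L^2$ if $x=0$, otherwise $L$ |
| $D_x$, $0\le x\le L$ | $A_x$ to $B_x$ | $L^2-L$ if $x=0$, otherwise $x$ |
| $H_x$, $0\le x<L$ | $A_x$ to $B_{x+1}$ | $L-x$ |

The degrees of $A_0$ and $B_0$ are $2L^2$ and $2L^2-L$. For $x\ge1$, those of $A_x$ and $B_x$ are $2L$ and $2L+1$. All degrees divide $d$. The fraction of $S$-lanes is $1/2$ at every $A_x$. At $B_x$ it is

$$
\sigma_0=\frac L{2L-1},\qquad \sigma_1=\dots=\sigma_L=\frac L{2L+1}.
$$

In every inner layer, each lane has its own *block* of $N$ points, labeled $0,\dots,N-1$. A terminal of degree $r$ is a block of $rN$ points in which each label occurs $r$ times. The blocks $A_x$ form layer $1$, and the blocks $B_x$ form layer $M+1$. Every layer has $4L^2N$ points, and $a,b$ are uniform.

For $0\le t<N$, define

$$
\phi_S(t)=\begin{cases}0&t<d,\\ c/12&d\le t<dR,\\ c&dR\le t,\end{cases}\qquad\qquad \phi_D(t)=\phi_H(t)=c.
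$$

All three functions equal $1$ for $t\ge N$. Consider two consecutive blocks of a lane $u$. One has $N$ points and the other has $rN$, where $r=1$ if both are inner. The cost between their points with labels $\ell,\ell'$ is

$$
\phi_u\big(r\cdot((\ell-\ell')\bmod N)\big).
$$

All other costs are $1$. The pairs with cost below $1$ are the *edges* of the lane. Since $r$ divides $d$, we have the following property.

**(R)** From an inner point of lane $u$, the costs of the edges to either adjacent layer form the multiset $\{\phi_u(t):0\le t<N\}$. A point in a terminal of degree $r$ sees, in each of its lanes, that lane's multiset with multiplicities divided by $r$.

The idea is as follows. The terminal $A_0$ has more mass than $B_0$. An optimal plan passes this excess down the $H$-lanes, which requires a constant drop in $f^{M+1}$. For large $\epsilon$, the many edges of cost $c$ hide the difference between the lanes, so constant vectors are almost stationary. For small $\epsilon$ the difference is visible, but it moves the vectors by only $O(\epsilon/L)$. Moreover, this movement enters only at the last layer and has to diffuse through all the others.

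### 3.2. Analysis of an Arbitrary Run

**Definition 7.** A vector on an end layer is *ordered* if it is constant on each terminal and nonincreasing in $x$. A vector $g$ on an inner layer is *ordered* if its value depends only on the type of the lane, and

$$
g(S_0)\ge g(S_1)\ge\dots\ge g(S_L),\qquad g(S_0)\ge g(D_0)\ge g(H_0)\ge g(D_1)\ge\dots\ge g(H_{L-1})\ge g(D_L).
$$

The key lemma is uniform in the regularization parameter.

**Lemma 8.** *Let $s=2/(ML^2\log R)$. For every $\epsilon>0$, the update of layer $i$ maps ordered vectors to an ordered vector, whose oscillation is at most*

$$
\operatorname{osc}f^2\quad(i=1),\qquad \tfrac12(\operatorname{osc}f^{i-1}+\operatorname{osc}f^{i+1})\quad(i\text{ inner}),\qquad \operatorname{osc}f^M+s\quad(i=M+1).
$$

**Lemma 9.** *After a run of at most $M^3L^2(\log R)/512$ steps, all vectors are ordered and $\operatorname{osc}f^{M+1}\le1/32$.*

**Proof Sketch.** By Lem. 8, the oscillations are dominated by an averaging process on a path. To reach height $h$, its increments must sum to $\Omega(Mh)$, while an energy estimate bounds the sum of their squares by $2sh$. Hence it needs $\Omega(M^2h/s)$ steps. See §A.2. ∎

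**Lemma 10.** *Let $\delta\le1/(100L)$, and let all $f^i$ be ordered.*

1. *If $\epsilon>c/(6\log R)$, the induced matrices are not $\delta$-roundable.*
2. *If $\operatorname{osc}f^{M+1}\le1/32$, then for every $\epsilon$ they are not $\delta$-roundable, and $\Phi(f)<\mathrm{OPT}-\delta$.*

**Proof Sketch.** For large $\epsilon$, too little mass lies on edges of cost zero. For small $\epsilon$, the lanes $H_x$ carry appreciable flow only where $f^{M+1}$ drops by more than $1/(4L)$. Monotonicity allows few such drops. See §A.3. ∎

**Proof of Thm. 6.** Take $L=\lfloor1/(100\delta)\rfloor$ and $R=\lceil100\,m^{1/14}\rceil$. Each layer has at most $32L^6R^2\le32\cdot10^{-12}\cdot101^2\,m\le m$ points. Since $L\ge1/(200\delta)$ and $\log R\ge(\log m)/14$, the theorem follows from Lem. 9 and Lem. 10. ∎

## 4. Complexity when $M\ge2$

### 4.1. Upper Bounds

Here we fix $m\ge2$, $0<\delta\le1/2$ and $\epsilon=\delta/(8M\log m)$. The incoming and outgoing marginals of the induced matrices are

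$$
p^1=a,\qquad p^{i+1}=(P^i)^\top\mathbf 1,\qquad q^i=P^i\mathbf 1,\qquad q^{M+1}=b\qquad(i\in[M]).
$$

**Definition 11 (rounding).** Starting from $\nu^1=a$, compute for $i=1,\dots,M$

$$
G^i=\operatorname{Diag}\big(\min(\nu^i,q^i)/q^i\big)P^i,\qquad \nu^{i+1}=(G^i)^\top\mathbf 1.
$$

Starting from $\omega^{M+1}=\min(\nu^{M+1},b)$, compute for $i=M,\dots,1$

$$
F^i=G^i\operatorname{Diag}(\omega^{i+1}/\nu^{i+1}),\qquad\omega^i=F^i\mathbf 1.
$$

The *loss* is $\theta=1-\|\omega^{M+1}\|_1$. Return $Q^i=F^i/(1-\theta)$ for $1<i<M$, together with

$$
Q^1=F^1+\frac{(a-\omega^1)(\omega^2)^\top}{1-\theta},\qquad Q^M=F^M+\frac{\omega^M(b-\omega^{M+1})^\top}{1-\theta}.
$$

For either order, let $\theta_n$ be the loss after $n$ iterations, and let $\gamma_n=\mathrm{OPT}-\Phi\ge0$ be the gap at that time.

**Lemma 12.** *After $n\ge1$ iterations, $F\le P$ is a flow of mass $1-\theta_n$, and $Q\ge F$ is a plan. If $\theta_n\le1/2$, then $\operatorname{cost}(Q)\le\Phi(f)+4\theta_n+\delta/2$.*

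In the original order, an alternating pattern of marginal errors can produce very little dual progress. The next lemma shows that such a pattern also produces little loss.

**Lemma 13.** *For either order and $n\ge1$, there is a number $E_n\ge\theta_n$ such that*

$$
\gamma_n-\gamma_{n+1}\ge\frac{\epsilon}{2M}E_n^2.
$$

*For the even–odd order, moreover, $\gamma_n\le2E_n+\delta/4$.*

**Lemma 14.** *For the original order, $\gamma_n\le4$ whenever $n\ge1+M^2\log M$.*

**Theorem 15 (upper bound).** *Stop at the first $n\ge1$ with $\theta_n\le\delta/8$. Then the induced matrices are $\delta$-roundable, and Def. 11 returns a $\delta$-optimal plan. The number of iterations is*

- *$O(M^2\delta^{-2}\log m)$ for the even–odd order;*
- *$O(M^2\delta^{-2}\log m+M^2\log M)$ for the original order.*

*Each iteration, including the rounding, uses $O(Mm^2)$ arithmetic operations and elementary function evaluations.*

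### 4.2. The Case of the Original Order

The second term is necessary, because the slowest oscillation of the original order decays by a factor of only $\cos(\pi/(M-1))$ per iteration.

**Proposition 16.** *For every sufficiently large $M$, there is an instance with two points per layer such that the following holds. For all $\epsilon\le1/M$ and $n\le M^2(\log M)/12$, no flow of mass $15/16$ lies below the matrices induced after $n$ iterations of the original order.*

Let $I(M,m,\delta)$ be the infimum over $\epsilon>0$ of the worst-case number of iterations of the original order until the induced matrices are $\delta$-roundable.

**Theorem 17 (exact complexity).** *Uniformly over $M\ge2$, $0<\delta\le1/600$ and $m\ge\delta^{-7}$,*

$$
I(M,m,\delta)=\Theta\big(M^2(\delta^{-2}\log m+\log M)\big).
$$

**Proof.** The upper bound is Thm. 15. An iteration consists of $M+1$ steps, so Thm. 6 gives the first term of the lower bound. The second term matters only for large $M$. If $\epsilon\le1/M$, it follows from Prop. 16. If $\epsilon>1/M$, the iterates on the instance of Thm. 6 are never $\delta$-roundable, by Lem. 8 and Lem. 10(1). ∎

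## 5. Related works

**Regularization of composed OTs:** SeqOT can be regularized plan by plan, as here, or through the entropy of a distribution on paths (Haasler et al., 2021). The latter leads to the Sinkhorn algorithm on the product kernel. Applied to a path with two constrained ends, Theorem 1 and Algorithm 3 of Fan et al. (2022) give $O(M\delta^{-2}\log m)$ iterations of $M$ matrix–vector products each. Thm. 6 therefore separates the two Sinkhorn algorithms by a factor of order $M$.

**Upper bounds for Sinkhorn algorithms:** For $M=2$, the iteration is the Bregman projection method of Benamou et al. (2015) for a barycenter of two measures. The exponent $\delta^{-2}$ in that case is essentially due to Kroshnin et al. (2019). Peyré (2026) uses nonexpansiveness to analyze a different splitting for transport on graphs, with an iteration bound $\widetilde O(\mathrm{diameter}^3/\delta^4)$. The final recursion in our proof of Thm. 15 comes from Dvurechensky et al. (2018). Our rounding adapts that of Altschuler et al. (2017), and patches only the end matrices, as Fan et al. (2022) do.

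**Lower bounds for Sinkhorn algorithms:** The inner update is a block of Osborne's balancing steps. Ostrovsky et al. (2017) gave a $4\times4$ matrix that needs $\Omega(\eta^{-1/2})$ such steps, in any order, to reach imbalance $\eta$. He (2026) and Wang (2026) prove lower bounds for two marginals with a fixed kernel. Chizat (2024) and Lipinski and Buze (2026) study annealing for two marginals, including schedules that fail to converge. None of these results concerns the depth of a composition. The quadratic slowdown of relaxation on a path and the alternating mode of the Jacobi iteration are classical for linear systems (Young, 1971). They are the models for Lem. 9 and Prop. 16.

## 6. Conclusion

For $\delta\le1/600$, $m\ge\delta^{-7}$ and constant initial vectors, the best schedule of SeqOT Sinkhorn updates needs $\Theta(M^3\delta^{-2}\log m)$ steps in the worst case to become $\delta$-roundable. The original order is optimal up to an additive $M^3\log M$ steps.

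The lower bound concerns these updates, not the linear program itself. It does not cover momentum, over-relaxation, updates of single coordinates, or different parameters on the two sides of one update. It remains to study these variants and the range $m<\delta^{-7}$.

## Appendix A. Proofs in §3

For a given $\epsilon$, put

$$
W_u=\sum_{t=0}^{N-1}e^{-\phi_u(t)/\epsilon},\qquad w_u=W_u-Ne^{-1/\epsilon},\qquad w_0=4L^2Ne^{-1/\epsilon}.
$$

Then $w_S\ge w_D=w_H>0$.

### A.1. Proof of Lem. 8

Let $K$ be a Gibbs kernel $e^{-C^i/\epsilon}$ or its transpose, viewed as a map from one layer to an adjacent layer. Let $\Pi X=KX/K\mathbf 1$. With the appropriate $K$,

$$
T^\pm g=\pm\epsilon\log(K\mathbf 1)\ \pm\ \epsilon\log\Pi e^{\pm g/\epsilon}.\tag{2}
$$

**The second term.** It lies between $\min g$ and $\max g$. Ordered vectors are preserved by increasing scalar functions and by convex combinations. Hence, to see that this term is ordered, it suffices to show that $\Pi$ preserves ordered vectors, and to apply this to $\pm e^{\pm g/\epsilon}$. Let $X$ be ordered, with mean $\bar X$ and maximum $X^*$.

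Suppose first that the target layer is inner. Write $X(u)$ for the value of $X$ on the adjacent block of lane $u$. The values $X(u)$ satisfy the inequalities of Def. 7, also when these blocks are terminals, and $X(S_0)=X^*$. By (R), we have $(K\mathbf 1)(u)=w_0+w_u$ and

$$
\Pi X(u)=\bar X+\lambda_u\big(X(u)-\bar X\big),\qquad\lambda_u=\frac{w_u}{w_0+w_u}.
$$

This preserves the inequalities among the $S$-lanes and those among the other lanes. The remaining inequality follows from

$$
\lambda_S(X^*-\bar X)\ge\lambda_D(X^*-\bar X)\ge\lambda_D\big(X(D_0)-\bar X\big).
$$

Suppose next that the target is an end layer. Let $\sigma$ be the fraction of $S$-lanes at its terminal with index $x$, and let $Y_x$ be the mean of $X$ over the other lanes there. These lanes have types among $D_x,H_x$ at $A_x$, and among $H_{x-1},D_x$ at $B_x$. So $Y_x$ is nonincreasing. By (R),

$$
X^*-\Pi X(x)=\frac{w_0(X^*-\bar X)+\sigma w_S\big(X^*-X(S_x)\big)+(1-\sigma)w_D(X^*-Y_x)}{w_0+\sigma w_S+(1-\sigma)w_D},\tag{3}
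$$

where the denominator is $(K\mathbf 1)(x)$. This expression is nondecreasing in $x$ wherever $\sigma$ is constant. It remains to compare $B_0$ with $B_1$. At $B_0$, the middle term of the numerator vanishes, the other two terms are no larger, and the denominator is no smaller, since $\sigma_0>\sigma_1$. Thus $\Pi X$ is ordered.

**The first term.** In an inner update, the two terms $\pm\epsilon\log(w_0+w_u)$ cancel. In layer $1$, the vector $K\mathbf 1$ is constant. The vectors $\log a$ and $\log b$ are constant as well.

In layer $M+1$, the vector $\epsilon\log(K\mathbf 1)$ is ordered, by the denominator in (3). Put $V=w_0+w_D$ and $\Delta=w_S-w_D$. Since $\sigma_0-\sigma_1\le2\sigma_1/L$, its oscillation is

$$
\epsilon\log\frac{V+\sigma_0\Delta}{V+\sigma_1\Delta}\le\frac{2\epsilon}{L}\cdot\frac{\sigma_1\Delta}{V+\sigma_1\Delta}\le\frac2L\min\Big(\epsilon,\frac{\epsilon\Delta}V\Big).
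$$

We have $V\ge Ne^{-c/\epsilon}$ and $\Delta\le dR(1-e^{-c/\epsilon})\le dRc/\epsilon$. If $\epsilon\ge2c/\log R$, it follows that

$$
\frac{\epsilon\Delta}{V}\le\frac{c\,e^{c/\epsilon}}R\le\frac c{\sqrt R}\le\frac{2c}{\log R}.
$$

So for every $\epsilon$ the oscillation is at most $4c/(L\log R)=s$. Together with (2), this proves the lemma. ∎

### A.2. Proof of Lem. 9

All vectors in the run are ordered, by Lem. 8 and convexity. Start from $y=0\in\mathbb R^{M+1}$. Whenever the run updates a layer, apply the corresponding rule among

$$
y_1\leftarrow y_2,\qquad y_i\leftarrow\tfrac12(y_{i-1}+y_{i+1}),\qquad y_{M+1}\leftarrow y_M+s.
$$

Each $y_i$ is always at most the right-hand side of its rule. This holds initially, and a step raises $y_i$ to equality without lowering any right-hand side. Consequently $y$ never decreases, and

$$
0\le y_2-y_1\le y_3-y_2\le\dots\le y_{M+1}-y_M\le s.\tag{4}
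$$

By induction and Lem. 8, every value that $f^i$ has taken so far has oscillation at most the current $y_i$. This covers earlier values of the neighbors and convex combinations.

Suppose that $h=y_{M+1}>1/32$ after $U$ steps, with increments $t_1,\dots,t_U$. Since $L^2\log R\ge128$, we have $Ms\le1/64<h/2$. So (4) gives

$$
\sum_k t_k=\sum_i y_i\ge Mh/2.
$$

Each step maximizes, over one coordinate, the quadratic function

$$
J(y)=s\,y_{M+1}-\tfrac12\sum_{i=1}^M(y_{i+1}-y_i)^2.
$$

The step with increment $t_k$ raises $J$ by at least $t_k^2/2$. Hence $\sum_kt_k^2\le2J(y)\le2sh$. By the Cauchy–Schwarz inequality,

$$
U\ge\frac{(Mh/2)^2}{2sh}=\frac{M^2h}{8s}>\frac{M^3L^2\log R}{512}.\qquad∎
$$

### A.3. Proof of Lem. 10

**An optimal plan.** Send mass $1/(4L^2)$ uniformly along the edges of each $H$-lane. The masses remaining at $A_x$ and $B_x$ are then equal. Send them uniformly along the zero-cost edges of the lanes $S_x$. By (R), this is a plan. Its $H$-lanes carry mass $(L+1)/(8L)$, so its cost is $(L+1)/(16L^2)$.

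Define a potential $\psi$ as $-xMc$ on all blocks of the lanes $S_x$ and $D_x$, and as $-xMc-(i-1)c$ on the block in layer $i$ of each lane $H_x$. These values agree at the terminals and lie in $[-1/2,0]$. The reduced cost $C^i_{jk}-\psi^i_j+\psi^{i+1}_k$ is

- zero on the edges of $H$-lanes;
- equal to the cost on all other edges;
- at least $1/2$ on non-edges.

Our plan has reduced cost zero. Hence it is optimal, and every $\delta$-optimal plan has total reduced cost at most $\delta$.

Now let $Q$ be a $\delta$-optimal plan and let $F\le\min(P,Q)$ be a flow. We show that the flow $Q-F$ has mass greater than $1/16$.

**The case $\epsilon>c/(6\log R)$.** We average masses over the $M$ matrices. Every positive reduced cost is at least $c/12$. So the average mass of $Q$ on pairs with positive reduced cost is at most $12\delta/(Mc)=24L\delta\le0.24$. Its average mass on edges of $H$-lanes is at most

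$$
\frac{\operatorname{cost}(Q)}{Mc}\le\frac{L+1}{8L}+2L\delta\le0.17.
$$

Thus $Q$ has average mass at least $0.59$ on zero-cost edges.

On the other hand, $f$ is constant on blocks. In each $P^i$, the zero-cost edges therefore carry the fraction $d/W_S$ of the mass on the edges of each $S$-lane. Since $W_S\ge dRe^{-c/(12\epsilon)}\ge d\sqrt R$, their total mass is at most $0.1$. Hence $Q-F$ has mass at least $0.49$. This proves (1).

**The case $\epsilon\le c/(6\log R)$ and $\operatorname{osc}f^{M+1}\le1/32$.** Call $x\in\{0,\dots,L-1\}$ *flat* if

$$
f^{M+1}(B_x)-f^{M+1}(B_{x+1})\le Mc/2=1/(4L).
$$

Since $f^{M+1}$ is nonincreasing, at most $L/8$ indices are not flat.

Decompose $F$ and $Q-F$ into paths; together they decompose $Q$. Call a path *pure* if it uses only edges. A pure path stays in one lane. The other paths of $Q$ have total mass at most $2\delta$, by their reduced cost.

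The mass of $A_0,\dots,A_x$ exceeds that of $B_0,\dots,B_x$ by $(L-x)/(4L^2)$. So the pure paths of $Q$ in the lanes $H_x$ have mass at least $(L-x)/(4L^2)-2\delta$. Summed over flat $x$, this mass is at least

$$
\frac18-\frac L8\cdot\frac1{4L}-2L\delta\ge\frac3{32}-0.02.\tag{5}
$$

Let $\pi_i(u)$ be the mass of $P^i$ on the edges of lane $u$, and let $\mu(u)=\prod_i\pi_i(u)^{1/M}$. The pure paths of $F$ in $u$ have mass at most $\min_i\pi_i(u)\le\mu(u)$. Also $\sum_u\mu(u)\le1$, by the AM–GM inequality. If $u$ joins $A_x$ to $B_{x'}$, then (R) and telescoping give

$$
\mu(u)=NW_u\exp\Big(\frac{f^1(A_x)-f^{M+1}(B_{x'})}{M\epsilon}\Big)\prod_iZ_i^{-1/M}.
$$

We have $W_H=Ne^{-c/\epsilon}$ and $W_S\ge d$. For flat $x$, it follows that

$$
\frac{\mu(H_x)}{\mu(S_x)}\le R^2e^{-c/\epsilon}e^{c/(2\epsilon)}\le\frac1R.
$$

There are no more lanes of type $H_x$ than of type $S_x$. So the pure paths of $F$ in lanes $H_x$ with flat $x$ have total mass at most $1/R\le0.01$. By (5), the mass of $Q-F$ is at least $3/32-0.03>1/16$.

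**The dual value.** Let $\epsilon$ be arbitrary. Send all the mass of each $A_x$ uniformly along the zero-cost edges of the lanes $S_x$. This flow has cost zero and end marginals $a,b'$, where $\mathrm{TV}(b',b)=1/(4L)$. By identity (1),

$$
\Phi(f)\le\langle f^{M+1},b'-b\rangle\le\frac1{128L}<\frac1{16L}-\delta<\mathrm{OPT}-\delta.\qquad∎
$$

## Appendix B. Proofs in §4

### B.1. Preliminaries

The maps $T_i^\pm$ are monotone and commute with adding constants. They are therefore nonexpansive in $\|\cdot\|_\infty$. Their outputs have oscillation at most $1$, since the costs lie in $[0,1]$.

An inner update can be written as

$$
f^i\leftarrow f^i+\frac\epsilon2\log\frac{Z_{i-1}\,p^i}{Z_i\,q^i}.\tag{6}
$$

Updating a single layer $i$ makes $p^i=q^i$. By substitution, it raises $\Phi$ by

- $-2\epsilon\log\sum_j\sqrt{p^i_jq^i_j}$ if $i$ is inner;
- $\epsilon\,\mathrm{KL}(a\|q^1)$ if $i=1$, and $\epsilon\,\mathrm{KL}(b\|p^{M+1})$ if $i=M+1$.

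For distributions $p,q$ and $\beta=\sum_j\sqrt{p_jq_j}$, the Cauchy–Schwarz inequality gives $\mathrm{TV}(p,q)^2\le1-\beta^2$. Hence

$$
-\log\beta\ge\tfrac12\mathrm{TV}(p,q)^2.\tag{7}
$$

With Pinsker's inequality, a single update thus raises $\Phi$ by at least $\epsilon\,\mathrm{TV}(p^i,q^i)^2$.

The function $\Phi$ is concave, with $\partial\Phi/\partial f^i=p^i-q^i$. Applying (1) to a positive plan shows that all $\log P^i$, and hence all $\operatorname{osc}f^i$, are bounded on its superlevel sets. So $\Phi$ has a maximizer $\widehat f$, whose induced matrices form a plan. Choose its additive constants so that all $Z_i=1$. Then every update fixes $\widehat f$. Applying (1) to its induced plan, and bounding each entropy by $2\log m$, gives

$$
\Phi(\widehat f)\ge\mathrm{OPT}-2\epsilon M\log m=\mathrm{OPT}-\delta/4.\tag{8}
$$

After the first iteration, both $f^i$ and $\widehat f^i$ are outputs of the update of layer $i$. Therefore

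$$
\operatorname{osc}(f^i-\widehat f^i)\le2.\tag{9}
$$

### B.2. Proof of Lem. 12

We have $G^i\le P^i$, so $\nu^i\le p^i$. Backward induction gives $\omega^i\le\min(\nu^i,q^i)$ and $F^i\le G^i$. Since $(F^i)^\top\mathbf 1=\omega^{i+1}$, the tuple $F\le P$ is a flow of mass $1-\theta$. The forward pass shows that

$$
\theta=\sum_{i=1}^{M+1}\|(\nu^i-q^i)_+\|_1.\tag{10}
$$

The two matrices added in $Q^1$ and $Q^M$ are nonnegative and have mass $\theta$ each. The marginals of $Q$ are $a$, $b$, and $\omega^i/(1-\theta)$ on inner layers. So $Q\ge F$ is a plan. With $\bar F=F/(1-\theta)$, we have $\operatorname{cost}(Q)\le\operatorname{cost}(\bar F)+2\theta$.

Apply (1) to $\bar F$, with end marginals $a',b'$. Both $a$ and $a'$ dominate $\omega^1$, so $\mathrm{TV}(a,a')\le\theta$. Since $\operatorname{osc}(f^1-\epsilon\log a)\le1$ and $\log a\le0$,

$$
\langle f^1,a'-a\rangle\le\theta-\epsilon\langle\log a,a\rangle\le\theta+\epsilon\log m.
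$$

The same bound holds for $-\langle f^{M+1},b'-b\rangle$. If $\theta\le1/2$, then $P^i\ge\bar F^i/2$, so

$$
\langle\bar F^i,-\log P^i\rangle\le2\log m+\log2\le3\log m.
$$

Altogether,

$$
\operatorname{cost}(Q)\le\Phi(f)+4\theta+(3M+2)\epsilon\log m\le\Phi(f)+4\theta+\delta/2.\qquad∎
$$

### B.3. Proof of Lem. 13

**Even–odd order.** Let $E_n=\sum_{i=1}^{M+1}\mathrm{TV}(p^i,q^i)$. By (10) and $\nu^i\le p^i$, we have $\theta_n\le E_n$. The terms with odd $i$ vanish, since those layers were updated last. The next updates of the even layers affect disjoint sets of matrices, so their gains add. The total gain is at least

$$
\epsilon\sum_i\mathrm{TV}(p^i,q^i)^2\ge\frac{\epsilon E_n^2}{2M}.
$$

The odd updates do not lower $\Phi$. Finally, concavity and (9) give

$$
\Phi(\widehat f)-\Phi(f)\le\sum_i\langle p^i-q^i,\widehat f^i-f^i\rangle\le2E_n.
$$

With (8), this yields $\gamma_n\le2E_n+\delta/4$.

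**Original order.** Here $p^1=q^1$ and $p^{M+1}=q^{M+1}$. Define matrices of total mass one by

$$
X^i=\operatorname{Diag}(p^i/q^i)\,P^i,\qquad Y^i=P^i\operatorname{Diag}(q^{i+1}/p^{i+1}),
$$

and let $E_n=\sum_{i=1}^M\mathrm{TV}(X^i,Y^i)$.

Up to additive constants, the simultaneous inner updates add $\frac\epsilon2\log(p^i/q^i)$ to every $f^i$; this vector is zero on the end layers. These additions multiply $Z_i$ by

$$
\beta_i=\sum_{j,k}\sqrt{X^i_{jk}Y^i_{jk}}\le1.
$$

By (7) and the Cauchy–Schwarz inequality, $\Phi$ increases by $-\epsilon\sum_i\log\beta_i\ge\epsilon E_n^2/(2M)$. The end updates do not lower it.

It remains to bound the loss. Since $\nu^i\le p^i$, we have $G^i\le X^i$, and so $\nu^{i+1}\le(X^i)^\top\mathbf 1$. Also $q^{i+1}=(Y^i)^\top\mathbf 1$. Hence

$$
\|(\nu^{i+1}-q^{i+1})_+\|_1\le\mathrm{TV}(X^i,Y^i).
$$

The first term of (10) vanishes, so $\theta_n\le E_n$. ∎

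### B.4. Proof of Lem. 14

After the first iteration, we may add constants to the inner vectors and recompute the end vectors. This changes all later iterates only by constants. By (9), we can thereby arrange $\|f^i-\widehat f^i\|_\infty\le1$ for all $i$. Nonexpansiveness preserves this bound at all later times.

Let $z^n_i=\epsilon\log Z_i$ after $n\ge1$ iterations. Then $z^1_i\le2$ and $z^n_1=z^n_M=0$. For $1<i<M$, formula (6) shows that the new value of $Z_i$ is $\beta_i\sqrt{Z_{i-1}Z_{i+1}}$. Thus

$$
z^{n+1}_i\le\tfrac12(z^n_{i-1}+z^n_{i+1}).
$$

For $M\ge3$, this averaging matrix on the indices $2,\dots,M-1$ is nonnegative and has spectral norm $\cos(\pi/(M-1))\le e^{-\pi^2/(2M^2)}$. For $n-1\ge M^2\log M$, we obtain

$$
\sum_iz^n_i\le2Me^{-\pi^2(n-1)/(2M^2)}\le1.
$$

For $M=2$ the sum is zero. Hence $\Phi(f)\ge\Phi(\widehat f)-2-1$, and (8) gives $\gamma_n\le4$. ∎

### B.5. Proof of Thm. 15

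At termination, $\theta_n\le\delta/8\le1/16$. Correctness then follows from Lem. 12 and $\Phi\le\mathrm{OPT}$.

Consider an iteration $n\ge1$ with $\theta_n>\delta/8$. For the original order, assume also $n\ge1+M^2\log M$. We have $\delta<8E_n$, and we claim that $\gamma_n\le8E_n$.

- For the even–odd order, this follows from $\gamma_n\le2E_n+\delta/4$.
- For the original order with $\theta_n\le1/2$, Lem. 12 gives $\gamma_n\le4\theta_n+\delta/2\le8\theta_n$.
- For the original order with $\theta_n>1/2$, Lem. 14 gives $\gamma_n\le4\le8\theta_n$.

By Lem. 13, it follows that

$$
\gamma_{n+1}\le\gamma_n-\rho\max(\gamma_n,\delta)^2,\qquad\rho=\frac\epsilon{128M}.
$$

While the gap exceeds $\delta$, its reciprocal grows by at least $\rho$ per iteration. So it is at most $\delta$ after $\lceil1/(\rho\delta)\rceil$ such iterations. Each further iteration before termination lowers it by at least $\rho\delta^2$, which can happen at most $1/(\rho\delta)$ times. Finally, $1/(\rho\delta)=1024\,M^2\delta^{-2}\log m$. The operation count follows from Def. 2 and Def. 11. ∎

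### B.6. Proof of Prop. 16

Let $\eta=\pi/(M-1)$ and $v_i=\frac1{16}\cos\big((\pi-\eta)(i-\frac32)\big)$ for $i\in[M+1]$. Then $v_1=v_2$, $v_{M+1}=v_M$, and

$$
\tfrac12(v_{i-1}+v_{i+1})=-\cos\eta\cdot v_i,\qquad v_i-v_{i+1}=\frac{(-1)^i}8\sin\big(\eta(i-1)\big)\cos\frac\eta2.\tag{11}
$$

Take uniform $a,b$ on $\{1,2\}$ and the costs

$$
C^i_{jk}=\tfrac14+\tfrac12\mathbf 1_{j\ne k}-v_i\mathbf 1_{j=1}+v_{i+1}\mathbf 1_{k=1}\in[0,1].
$$

Let $x^n_i=f^i_1-f^i_2+v_i$ after $n$ iterations, so that $x^0=v$. Put $\kappa=e^{-1/(2\epsilon)}$ and

$$
\chi(t)=\epsilon\log\frac{e^{t/\epsilon}+\kappa}{1+\kappa e^{t/\epsilon}}.
$$

This function is odd and satisfies $|\chi(t)|\le|t|$. Substitution into Def. 2 gives

$$
x^{n+1}_i=\tfrac12\big(\chi(x^n_{i-1})+\chi(x^n_{i+1})\big)\ \ (i\text{ inner}),\qquad x^{n+1}_1=\chi(x^{n+1}_2),\qquad x^{n+1}_{M+1}=\chi(x^{n+1}_M).
$$

Hence $|x^n_i|\le1/16$ at all times. For $|t|\le1/16$ and $\epsilon\le1/M$,

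$$
|\chi(t)-t|=\epsilon\left|\log\frac{1+\kappa e^{-t/\epsilon}}{1+\kappa e^{t/\epsilon}}\right|\le\epsilon\kappa e^{|t|/\epsilon}\le\epsilon e^{-M/4}.
$$

By (11) and induction on $n$,

$$
|x^n_i-(-\cos\eta)^nv_i|\le2n\epsilon e^{-M/4}.\tag{12}
$$

The induced matrices satisfy $P^i_{11}/P^i_{22}=e^{(x^n_i-x^n_{i+1})/\epsilon}$. Their off-diagonal entries are at most $\kappa e^{1/(16\epsilon)}\le e^{-M/4}$.

Let $M$ be large and $n\le M^2(\log M)/12$. Then $(\cos\eta)^n\ge e^{-6n/M^2}\ge M^{-1/2}$. Consider the two indices $i=\lfloor M/2\rfloor$ and $i=\lfloor M/2\rfloor+1$. By (11), the differences $v_i-v_{i+1}$ have opposite signs and absolute values at least $1/10$. By (12), the two numbers $(x^n_i-x^n_{i+1})/\epsilon$ also have opposite signs, and their absolute values are at least

$$
\sqrt M/10-4ne^{-M/4}.
$$

This tends to infinity with $M$, uniformly in $n$ and $\epsilon$. So two consecutive induced matrices put mass $1-o(1)$ on different diagonal entries. Each point of the layer between them has either incoming mass $o(1)$ or outgoing mass $o(1)$. Hence every flow below the induced matrices has mass $o(1)$. ∎
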